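# Does a Worse Record Call for More Oversight? Sharp Conditions for Monotone Delegation under Self-Exciting AI Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

If a human should supervise an AI agent after a given record of incidents, should the human also supervise after a worse record? We study this question for Hawkes incidents whose propagation is suppressed during costly supervision. The answer can be no, even with linear costs, perfect observation and free handoffs. For an exponential kernel with decay rate $\beta$ and baseline rate $\mu$, a threshold rule is optimal for all excitation strengths and supervision costs if and only if $\mu/\beta\notin(1/2,1)$. Inside this interval, a new incident can make it strictly optimal to return control to the AI. When old incidents leave a constant background excitation, the takeover threshold is nonincreasing in that background for all costs if and only if the branching ratio is at most $1/2$. For long-tailed completely monotone kernels with branching ratio in $(1/2,1)$, including power laws, we construct two nested records such that the human should take control after the smaller and delegate after the larger.

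## 1 Introduction

Errors made by an AI agent can cause further errors, and human checking can interrupt this propagation. Yan et al. (2026) model both effects with a Hawkes process whose history term is reduced by the current checking effort. They learn a delegation policy from exponential filters of the incident record. On their illustrative trajectory, takeover becomes more urgent after incidents and redelegation becomes more urgent during quiet periods. We ask whether an optimal policy must behave in this way:

> *Can additional incidents ever be a reason to give the AI more autonomy?*

A negative answer would justify escalation rules that call the human whenever a risk score exceeds a fixed level. It would also justify constraining a learned policy to be monotone in its filters.

**Two opposing effects.** The benefit of supervising is the rate of incidents prevented, multiplied by the full cost of one incident. A worse record raises the first factor. It can lower the second, because part of the cascade started by a new incident now falls in periods that would be supervised anyway. We determine when the second effect can reverse the decision.

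**Scope.** We use the controlled intensity from the experiments of Yan et al. with a simpler objective: a unit loss per incident and a constant price for human time. Project dynamics, incident-linked volatility and switching frictions are omitted. The reversals below therefore come from self-excitation alone.

**Contributions.** (i) For exponential memory, we identify $1/2<\mu/\beta<1$ as the exact range of baselines in which threshold rules can fail. Failure also requires supercritical excitation (Theorems 4.1 and 4.2). (ii) We identify $1/2$ as the exact branching ratio above which background excitation can delay a takeover (Theorem 4.3). (iii) For costly supervision, we derive a square-root takeover rule that is independent of the shape of a completely monotone kernel (Theorem 4.4). It gives a reversal between nested records under power-law memory (Corollary 4.5).

Section 2 reviews earlier work, Section 3 sets up the problem, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

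## 2 Related Work

**Control of Hawkes processes.** Bensoussan and Chevalier-Roignant (2024) develop dynamic programming for exponential kernels. Khabou and Talbi (2025), Bielecki et al. (2026) and Yan et al. (2026) approximate general kernels by exponential mixtures and prove convergence of values. These results do not determine the shape of the supervision region.

**Structure of Hawkes-driven decisions.** Callegaro et al. (2025) note that the value of cybersecurity investment increases with attack intensity. Wang and Pang (2026) prove that a threshold dispatching rule is optimal in a monotone regime. Li and Wang (2026) show that stronger excitation enlarges an exit region. In these models the decision maker cannot suppress arrivals. Here supervision changes the future record, and this feedback produces the reversals.

**Monotone control of populations.** Sufficient conditions for monotone optimal policies are classical for birth–death epidemics (Lefèvre, 1981), queues (Stidham and Weber, 1989) and pest populations (Kyriakidis, 2006). In compartmental epidemics, very different lockdown strategies can compete for optimality (Caulkins et al., 2021), and optimal intervention can weaken as prevalence grows (Pugliese Carratelli et al., 2025). Those models have a finite susceptible population, whereas ours has no saturation.

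**Analytical background.** The value $\mu/\beta=1/2$ is already known as the boundary of Feller (1951) for the square-root diffusion limit of nearly critical Hawkes processes (Jaisson and Rosenbaum, 2015). We do not use that limit. Our proofs use standard shooting, verification and fluid-limit methods, and one result on Stieltjes functions from Schilling et al. (2012).

## 3 From an incident record to a takeover rule

### 3.1 Running example: which agent needs the supervisor?

Two agents have the same power-law kernel, with branching ratio $3/4$. Human time has a large price $c$, measured in incidents per unit time. Both agents have just had the same long, steady run of incidents, which contributes $0.22c$ to their intensity. Much older incidents add $0.09c$ for the first agent. The second agent had all these older incidents and more, adding $0.16c$.

The second agent has the worse record, and its inherited excitation is larger at every future time. Nevertheless, Theorem 4.4 shows that the first agent should be supervised and the second left autonomous.

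### 3.2 Incident dynamics and objective

Let $N$ count incidents. The control $u_t\in[0,1]$ is one minus the checking effort, so $u=1$ means autonomous operation and $u=0$ means full human control. The intensity is

$$
\lambda_t=\mu+u_tH_t,\qquad H_t=h^0(t)+\int_{(0,t)}\phi(t-\sigma)\,dN_\sigma . \tag{1}
$$

Here $\mu>0$, the kernel $\phi\ge0$ is bounded, and $n=\int_0^\infty\phi\in(0,\infty)$ is the *branching ratio*. The bounded function $h^0\ge0$ is excitation inherited from the past. A finite *record* $\mathcal H\subset(-\infty,0)$ gives $h^0(t)=\sum_{\sigma\in\mathcal H}\phi(t-\sigma)$.

We construct $N$ by thinning a Poisson measure (Brémaud and Massoulié, 1996) and admit all predictable controls. Domination by the process with $u\equiv1$ gives finite moments on bounded horizons. For a price $c>0$, the supervisor minimizes

$$
J_T(u)=\mathbb E\Big[N_T+c\int_0^T(1-u_t)\,dt\Big]
\qquad\text{or}\qquad
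J(u)=\limsup_{T\to\infty}\frac{J_T(u)}T. \tag{2}
$$

### 3.3 One filter and a background

The *filter model* has kernel $\phi(t)=n\beta e^{-\beta t}$, constant background $h^0\equiv y\in[0,c)$, and criterion $J$. The background idealizes incidents whose influence decays much more slowly than the filter. We choose the time unit so that $\beta=1$. Thus $\mu$ stands for $\mu/\beta$ in this model, and

$$
dZ_t=-Z_t\,dt+dN_t,\qquad Z_0=0,\qquad H_t=h(Z_{t-}),\qquad h(z)=y+nz .
$$

Write $g$ for the average cost and $v$ for the derivative of the relative value function. The HJB equation is

$$
zv(z)=\mu p(z)+\min\{c,P(z)\}-g,\qquad p(z)=1+\int_z^{z+1}v,\qquad P=hp. \tag{3}
$$

The function $p$ is the full cost of one incident, and $P$ is the benefit rate of supervision.

**Proposition 3.1 (Verification).** *Equation (3) has exactly one solution $(g,v)$ with $v$ positive and continuous on $(0,\infty)$ and $(1+z)v(z)$ bounded. The feedback $u_t=\mathbf 1\{P(Z_{t-})<c\}$ is optimal and has cost $g$. Every control with $J(u)<\infty$ satisfies*

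$$
J(u)=g+\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big[u_t\big(P(Z_t)-c\big)^++(1-u_t)\big(c-P(Z_t)\big)^+\Big]dt. \tag{4}
$$

Human control is therefore strictly preferred where $P>c$, and autonomy where $P<c$. We will see that $P(0)<c$ and that $P>c$ for large $z$. Let $b>0$ be the largest solution of $P(b)=c$. The model has the *threshold property* if $b$ is the only solution.

## 4 When is delegation monotone?

### 4.1 Can a fresh incident end supervision?

**Theorem 4.1 (Threshold rules).** *The filter model has the threshold property in each of the following cases:*

1. *$y=0$ and $\mu\le1/2$;*
2. *$\mu+y/n\ge1$;*
3. *$n\le1$.*

For the ordinary exponential model, where $y=0$, the first two cases leave out only $1/2<\mu<1$. The threshold property can fail at every such baseline.

**Theorem 4.2 (Redelegation after an incident).** *Let $y=0$ and $1/2<\mu<1$. There is a nonempty open set of pairs $(n,c)$ for which some $z>0$ satisfies*

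$$
P(z)>c>P(z+1).
$$

*For each such pair, the infimum of $J$ over feedbacks that are nonincreasing in $Z$ is strictly larger than $g$.*

At this state the human is in control. If a baseline incident occurs, the optimal response is to delegate at once. Together, the two theorems give the following criterion in the original time units:

> *With exponential memory and no background, a threshold rule is optimal for all $n$ and $c$ if and only if $\mu/\beta\le1/2$ or $\mu/\beta\ge1$.*

The proofs absorb the price of supervision into an effective running cost, given in (10). This cost is increasing for $\mu\le1/2$ and convex for $\mu\ge1$. Between these values it can have a barrier separating a quiet operating region from a busy one.

### 4.2 Can old incidents delay a takeover?

Write $b(y)$ to show the dependence on the background. The human takes over when recent incidents contribute more than $nb(y)$ to the intensity. Monotone delegation requires $b$ to be nonincreasing.

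**Theorem 4.3 (The branching ratio $1/2$).** *Fix $\mu>0$ and $n>0$.*

1. *If $n\le1/2$, then $b$ is nonincreasing on $[0,c)$ for every $c>0$.*
2. *If $((1-n)^+)^2<s<1$, the model with $y=sc$ has the threshold property for large $c$, and*

$$
\lim_{c\to\infty}\frac{n\,b(sc)}c=\sqrt s-s. \tag{5}
$$

*Consequently, $b$ is nonincreasing for every $c$ if and only if $n\le1/2$.*

The last assertion follows because $\sqrt s-s$ increases on $(0,1/4)$, and $((1-n)^+)^2<1/4$ exactly when $n>1/2$. In terms of total excitation, (5) places the takeover at $H\approx\sqrt{cy}$.

### 4.3 Does the reversal occur under power-law memory?

We now return to (1) on a finite horizon. Assume that $\phi$ is completely monotone, meaning a positive mixture of exponentials. Assume also that $\phi(0)$ and $\phi'(0)$ are finite and that $n<1$.

Call a family of controls $u^c$ *near-optimal* if $J_T(u^c)-\inf J_T=o(c)$ as $c\to\infty$. The *human share* of a control on $[0,\tau]$ is $\tau^{-1}\mathbb E\int_0^\tau(1-u_t)\,dt$.

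**Theorem 4.4 (Square-root rule).** *Let $(1-n)^2<s<1$ and $\xi>0$, with $\xi\ne\sqrt s-s$. Suppose that, locally uniformly in $t\ge0$,*

$$
\frac{h^0_c(t)}c\longrightarrow s+\frac\xi n\int_t^\infty\phi\qquad(c\to\infty). \tag{6}
$$

*There are $0<\tau<T_0$ such that the following holds for every $T\ge T_0$ and every near-optimal family. The human share on $[0,\tau]$ tends to $1$ if $\xi>\sqrt s-s$, and to $0$ if $\xi<\sqrt s-s$.*

The limit in (6) describes a background $sc$ and a steady run of recent incidents contributing $\xi c$. With a long-tailed kernel, actual records produce both terms.

**Corollary 4.5 (Nested records).** *Suppose in addition that $n>1/2$ and $\phi(t+1)/\phi(t)\to1$ as $t\to\infty$. There are $0<\tau<T_0$ and records $\mathcal H_c\subset\widetilde{\mathcal H}_c$ with the following property. For every $T\ge T_0$ and all near-optimal families, the human share on $[0,\tau]$ tends to $1$ after $\mathcal H_c$ and to $0$ after $\widetilde{\mathcal H}_c$.*

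*Remark 4.6.* Under the target kernel of Yan et al. (2026), the combined count of state and action incidents follows (1) with $\phi(t)=n(1+2t)^{-3/2}$. Their three excitation settings give $n=1/4$, $1/2$ and $3/4$. Corollary 4.5 applies to the last of these kernels, under objective (2).

## 5 Conclusion

A worse incident record need not call for more supervision. With exponential memory and no background, a fresh incident can reverse a takeover only when $1/2<\mu/\beta<1$ and $n>1$. Old incidents can do so as soon as $n>1/2$, well within the stable regime. Requiring a delegation policy to be monotone in the record can therefore exclude the optimum.

Theorem 4.2 does not estimate the size of its parameter set or of the loss from monotone rules. Corollary 4.5 uses large records and does not say how often they arise. Monotonicity for $n\le1/2$ is proved only in the filter model. Whether it holds for all completely monotone kernels and all records remains open, as does the effect of switching frictions.

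## A The filter model

Section A.1 solves the HJB equation, and Section A.2 rewrites it as an equation for the switching function. Sections A.3–A.5 prove Theorems 4.1–4.3. Throughout,

$$
\gamma=c/n,\qquad \eta=y/n,\qquad K=\mu+c-g .
$$

### A.1 Existence, verification and basic bounds

**Lemma A.1 (Backward equations).** *Let $\mathcal I=(0,\infty)$ or $\mathcal I=[a,\infty)$ with $a>0$. Let $G$ be continuous on $\mathcal I\times\mathbb R$, nondecreasing and $L$-Lipschitz in its second argument, with $G(\cdot,0)$ bounded. Put $\omega(z)=\max\{1,(4L/z)^{4L}\}$. Then*

$$
(\mathcal Tq)(z)=G\Big(z,\int_z^{z+1}\frac{q(x)}x\,dx\Big)
$$

*is an order-preserving contraction on the continuous functions with finite norm $\sup_{\mathcal I}|q|/\omega$.*

*Proof.* Splitting the integral at $4L$ gives $\int_z^{z+1}\omega(x)x^{-1}dx\le\omega(z)/(2L)$. The contraction constant is at most $1/2$, and order preservation is immediate. ∎

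In particular, the fixed point is unique, and iteration shows that it increases with $G$.

**Lemma A.2 (One-way crossing).** *Let $f$ be continuous on $(0,\infty)$ and positive near infinity, and put $D(z)=\int_z^{z+1}f$. Suppose $zf(z)=G(z,D(z))$, where $G$ is strictly increasing in its second argument and $G(\cdot,x)$ is nondecreasing for each $x\ge0$. If $f$ has a zero and $z_0$ is the largest one, then $f<0$ on $(0,z_0)$ and $\limsup_{z\downarrow0}zf(z)<0$.*

*Proof.* We have $D(z_0)>0$ and $D'(z_0)=f(z_0+1)>0$. If $z<z_0$ and $D(z)<D(z_0)$, then

$$
zf(z)<G(z,D(z_0))\le G(z_0,D(z_0))=0 .
$$

Hence $f<0$ just to the left of $z_0$. If $f<0$ on $(z,z_0)$, then

$$
D(z)\le d(z):=\int_{z_0}^{\max\{z_0,z+1\}}f<D(z_0),
$$

so $f(z)<0$ too. Thus $f$ cannot return to zero. Finally, for $z\le z_0/2$ we have $zf(z)\le G(z_0,d(z_0/2))<0$. ∎

*Proof of Proposition 3.1.* Set

$$
F(z,p)=\mu p+\min\{c,(h(z)\wedge c)\,p\}.
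$$

For $p\ge1$ the truncation of $h$ has no effect. The slopes of $F$ in $p$ lie in $[\mu,\mu+c]$. For every real $g$, Lemma A.1 gives a solution $q_g=zv_g$ of

$$
zv_g=F(z,p_g)-g,\qquad p_g(z)=1+\int_z^{z+1}v_g .
$$

By the contraction property it is continuous in $(g,n,c)$, locally uniformly in $z>0$. For $g<g'$, comparison gives $q_g\ge q_{g'}$, and the equation then gives $q_g-q_{g'}\ge g'-g$. Hence

$$
p_g(z)-p_{g'}(z)\ge(g'-g)\log(1+1/z). \tag{7}
$$

*Step 1: choice of $g$.* Let $p_g^\circ$ solve $F(0,p_g^\circ)=g$, and put $d=p_g-p_g^\circ$. Since $p_g'(z)=v_g(z+1)-v_g(z)$, on $(0,1]$ we have

$$
d'=-\frac{k(z)}z\,d+e(z),\qquad \mu\le k\le\mu+c,\qquad |e|\le C,
$$

with $C$ locally uniform in $(g,n,c)$.

Suppose $d(z_0)>Cz_0$ for some $z_0\le1$. Since $d'\le C$ while $d>0$, we get $d\ge d(z_0)-Cz_0>0$ on $(0,z_0]$. The equation then forces $d(0+)=+\infty$. Likewise, $d(z_0)<-Cz_0$ forces $d(0+)=-\infty$. So exactly one of the following holds:

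$$
p_g(0+)=+\infty,\qquad p_g(0+)=-\infty,\qquad |d(z)|\le Cz\ \text{ on }(0,1].
$$

The first two are open conditions on $(g,n,c)$.

Iteration from zero gives $q_0\ge0$, so by (7) the first case holds for $g<0$. For $g=\mu+c$, iteration gives $p_g\le1$, whereas $p_g^\circ>1$ because $y<c$. This is the second case. By connectedness, some $g<\mu+c$ falls in the third case.

By (7), all smaller values fall in the first case and all larger values in the second. Hence this $g$ is unique and, by openness, continuous in $(n,c)$. Fix it and drop the subscript. Then $(1+z)v$ is bounded and $F(0,p(0))=g$.

*Step 2: positivity.* We have $zv\to K>0$ at infinity and $zv\to0$ at zero. Lemma A.2, with $f=v$ and $G(z,x)=F(z,1+x)-g$, shows that $v$ has no zero. Thus $v>0$, $p>1$, and (3) holds. Any solution in the stated class also solves the truncated equation and has bounded $p$, which proves uniqueness.

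*Step 3: verification.* Let $V(z)=\int_0^zv$, so that $0\le V(z)\le C\log(2+z)$. Dynkin's formula and (3) give

$$
J_T(u)+\mathbb EV(Z_T)=gT+\mathbb E\int_0^T\big[u_tP(Z_t)+c(1-u_t)-\min\{c,P(Z_t)\}\big]dt .
$$

The integrand is the one in (4). It vanishes for the stated feedback, whose cost is therefore at most $g$. If $J(u)<\infty$, then $\mathbb EZ_T\le\mathbb EN_T=O(T)$, so $\mathbb EV(Z_T)=o(T)$ by Jensen's inequality. This proves (4) and optimality. ∎

The proof also shows that $p$ is continuous in $(n,c)$, locally uniformly in $z>0$.

**Lemma A.3 (Marginal costs).** *We have $p\le p(0)$, $v\le np$, $P(0)<c$ and $g=(\mu+y)p(0)$. If $n<1$, then $p\le1/(1-n)$.*

*Proof.* The function $p$ exceeds $1$ and tends to $1$, so it has a largest maximizer $a\ge0$. Suppose $a>0$. The map $x\mapsto F(x,p(a))-g$ is concave and nonnegative at zero, so its ratio to $x$ is nonincreasing. Therefore

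$$
v(a)\ge\frac{F(a+1,p(a))-g}{a+1}>v(a+1),
$$

contradicting $p'(a)=0$. Hence $p\le p(0)$, and

$$
zv\le F(0,p)+nzp-g\le nzp .
$$

Integration gives $p(0)\le1+np(0)$, and thus the bound for $n<1$. Finally, $\mu p(0)+\min\{c,P(0)\}=g<\mu+c$ forces $P(0)<c$ and gives the formula for $g$. ∎

Since $P>h$, it follows that $b$ is well defined and $h(b)<c$.

We will compare $g$ with constant controls. If $u\in[0,1]$ and $nu<1$, the linear equation for $\mathbb EZ_t$ gives

$$
g\le J(u)=\frac{\mu+uy}{1-nu}+c(1-u). \tag{8}
$$

### A.2 The switching function

Define

$$
B(t)=\frac t{1-e^{-t}},\qquad Q(t)=\exp\Big(\mu\int_0^t\frac{d\sigma}{B(\sigma)}\Big),\qquad v_*(z)=\int_0^\infty e^{-zt}Q(t)\,dt .
$$

We have $B\ge\max\{1,t\}$, so $1\le Q\le e^\mu\max\{1,t\}^\mu$. Differentiating $B=\frac t2+\frac t2\coth\frac t2$ gives $1/2<B'<1$ and $B'(0+)=1/2$.

Let $W(z)=\int_z^{z+1}v_*$. Since $\int_z^{z+1}e^{-xt}dx=e^{-zt}/B(t)$, integration by parts gives $zv_*=1+\mu W$. By (3), $zv\le K+\mu\int_z^{z+1}v$, with equality on $[b,\infty)$. Lemma A.1 therefore yields

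$$
v\le Kv_*\ \text{ on }(0,\infty),\qquad v=Kv_*\ \text{ and }\ p=1+KW\ \text{ on }[b,\infty). \tag{9}
$$

The function $W$ depends only on $\mu$, and $W(z)\ge1/(z+1)$.

The trigamma function $\psi_1(x)=\int_0^\infty e^{-xt}B(t)\,dt$ satisfies $\int_x^{x+1}\psi_1=1/x$. For $z>0$, put

$$
f(z)=1+v(z)-\gamma\psi_1(z+\eta),\qquad D(z)=\int_z^{z+1}f=\frac{P(z)-c}{h(z)} .
$$

Thus $D$ has the sign of $P-c$, and $D'(z)=f(z+1)-f(z)$. Also, $D<0$ near zero and $f\to1$ at infinity. Substituting in (3) and integrating $z\psi_1(z+\eta)$ by parts gives

$$
\begin{aligned}
zf(z)&=r(z)+\mu D(z)+h(z)\min\{D(z),0\},\\
r(z)&=z+c-g-\gamma+\gamma\int_0^\infty e^{-(z+\eta)t}\big[\mu+\eta B(t)-B'(t)\big]dt .
\end{aligned} \tag{10}
$$

The function $r$ is the effective running cost. The critical baselines $1/2$ and $1$ are the endpoints of the range of $B'$.

### A.3 Proof of Theorem 4.1

**Case 1: $y=0$ and $\mu\le1/2$.** The bracket in (10) is negative, so $r$ is increasing. The function $f$ has a zero because $D<0$ near zero. By Lemma A.2, $f$ is negative to the left of some $z_0$ and positive to its right.

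For $z>0$ it follows that $D<0$ when $z\le z_0-1$, that $D'>0$ when $z_0-1<z<z_0$, and that $D>0$ when $z\ge z_0$. Hence $D$ has exactly one zero.

**Case 2: $\mu+\eta\ge1$.** The bracket in (10) is positive, so $r$ is convex.

*Step 1: $f$ is quasiconvex on $[b,\infty)$.* By (9), on this interval

$$
f(z)=1+\int_0^\infty e^{-zt}m(t)\,dt,\qquad m(t)=KQ(t)-\gamma B(t)e^{-\eta t}.
$$

The logarithmic derivative of $Q/(Be^{-\eta t})$ is $(\mu+\eta B-B')/B>0$. So $m$ changes sign at most once, from negative to positive. If it keeps one sign, $f$ is monotone. If it changes sign at $t_0$, then

$$
\frac d{dz}\big(e^{zt_0}f'(z)\big)=\int_0^\infty t(t-t_0)e^{-z(t-t_0)}m(t)\,dt>0 ,
$$

so $f'$ can change sign only from negative to positive. In both cases, the maximum of $f$ on any compact subinterval of $[b,\infty)$ is attained at an endpoint.

*Step 2: consequences of a second zero.* Suppose $D$ has a zero below $b$. If $D'(b)=0$, set $a=b$. Otherwise $D'(b)>0$, and we let $a$ be the largest zero below $b$. In both cases $D<0$ on $(a,b)$ and $D'(a)\le0$, so

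$$
f(a)=r(a)/a\ge f(a+1).
$$

Since $D(b)=0$, some $x_0\in(b,b+1)$ has $f(x_0)\le0$. As $D(x_0)>0$, (10) gives $r(x_0)<0$. By convexity, $r^+$ is nonincreasing on $(0,x_0]$. Hence

$$
f(x)\le r(x)/x\le f(a)^+\qquad(a\le x\le b).
$$

If $a+1>b$, Step 1 extends the bound $f\le f(a)^+$ to $[b,a+1]$. It therefore holds on all of $[a,a+1]$.

If $f(a)\le0$, then $D(a)=0$ forces $f\equiv0$ on $[a,a+1]$. For $a<b$ this is impossible, because $f(x)<r(x)/x\le0$ on $(a,b)$. For $a=b$ it is impossible, because $f$ is analytic on $(b,\infty)$ with limit $1$. So $f(a)>0$, and $r$ is positive and decreasing on $(0,a]$.

*Step 3: propagation to zero.* For $(a-1)^+<z\le a$, (10) gives

$$
-D'(z)=\frac{\mu+h(z)\mathbf 1\{D(z)<0\}}z\,D(z)+\Big[\frac{r(z)}z-f(z+1)\Big].
$$

The last bracket is nonnegative by Step 2. Solving backward from $D(a)=0$ shows that $D\ge0$, and then that $D'\le0$, on this interval.

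Let $a_0<a$ be the infimum of those $z>0$ for which $D$ is nonincreasing on $[z,a]$. Suppose $a_0>0$. On $[a_0,a]$ the function $f=(r+\mu D)/z$ is strictly decreasing, and on $[a,a+1]$ it is at most $f(a)$. Thus $D'(a_0)=f(a_0+1)-f(a_0)<0$, contradicting the definition of $a_0$. Hence $a_0=0$ and $D\ge0$ on $(0,a]$. This contradicts $P(0)<c$.

**Case 3: $n\le1$.** By Case 2 we may assume $\mu+\eta<1$. We show that $P$ is strictly increasing. Its derivative

$$
P'(z)=np(z)-h(z)\big(v(z)-v(z+1)\big)
$$

tends to $n$, because $zv\to K$. Suppose $P'$ has a zero. Let $a$ be the largest one and put $x=a+\eta$. Then $P(a+1)>P(a)$, so $p(a)-p(a+1)<p(a)/(x+1)$.

Subtracting (3) at $a$ and $a+1$, and using $v\le np\le p$, we obtain

$$
(a+1)\big(v(a)-v(a+1)\big)\le v(a)+\mu\big(p(a)-p(a+1)\big)<p(a)\Big(1+\frac\mu x\Big).
$$

Consequently,

$$
P'(a)>np(a)\Big(1-\frac{a+\eta+\mu}{a+1}\Big)>0,
$$

a contradiction. ∎

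### A.4 Proof of Theorem 4.2

We fix $\gamma$, put $c=\gamma n$, and vary $n\ge1$.

*Step 1: a barrier that persists for all $n$.* Let $\chi(z)=\int_0^\infty e^{-zt}(\mu-B'(t))\,dt$. As $z\to\infty$, both $z\chi(z)$ and $-z^2\chi'(z)$ tend to $\mu-1/2>0$. Fix $M>0$ such that $\chi>0>\chi'$ on $[M,\infty)$.

For $\gamma>\mu$, use (8) with $nu=1-\sqrt{\mu/\gamma}$ to get

$$
g\le c-\gamma+2\sqrt{\mu\gamma}. \tag{11}
$$

Thus $r\ge\gamma\chi-2\sqrt{\mu\gamma}$, while $r'=1+\gamma\chi'$. Fix $\gamma$ so large that $\sqrt{\mu\gamma}>2M$ and

$$
r>0>r'\quad\text{on }[M,M+2]\qquad\text{for all }n\ge1. \tag{12}
$$

The function $\delta(n)=\min_{[M,M+1]}D$ is continuous.

*Step 2: $\delta(1)<0$.* For $n=1$, Lemma A.3 and (11) give

$$
p(M)\le g/\mu\le2\sqrt{\gamma/\mu}<\gamma/M .
$$

Hence $D(M)<0$.

*Step 3: $\delta(n)>0$ for large $n$.* Suppose $g>c-\gamma$. Then $K<\mu+\gamma$, and (9) gives $v(z)\le Cz^{-1-\mu}$ on $(0,1]$, with $C$ independent of $n$. Use this bound above $1/(2n)$ and the bound $v\le np(0)$ below it. We obtain

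$$
p(0)\le1+\tfrac12p(0)+\frac C\mu(2n)^\mu .
$$

Therefore $\gamma(n-1)<g=\mu p(0)=O(n^\mu)$. Since $\mu<1$, this fails for large $n$.

For large $n$ we thus have $g\le c-\gamma$, and so $r>0$ on $[M,\infty)$. If $b\ge M$, then (10) makes $f$ positive on $[b,b+1]$, contradicting $D(b)=0$. Hence $b<M$ and $\delta(n)>0$.

*Step 4: the reversal.* Choose $n$ with $\delta(n)=0$. If $D\ge0$ on all of $[M,M+2]$, then $f>0$ there by (10) and (12), which gives $\delta(n)>0$. So some $z\in[M,M+1]$ has $D(z)\ge0>D(z+1)$.

If $D(z)=0$, then

$$
f(z)=\frac{r(z)}z>\frac{r(z+1)}{z+1}>f(z+1).
$$

In that case $D'(z)<0$, and we move $z$ slightly to the left. We obtain $D(z)>0>D(z+1)$. By continuity, this persists for nearby $(n,c)$.

*Step 5: a uniform loss for monotone feedbacks.* Choose $\epsilon>0$ and a compact interval $I\subset(0,\infty)$ of length in $(0,1)$ such that $P\ge c+\epsilon$ on $I$ and $P\le c-\epsilon$ on $I+1$. A nonincreasing feedback has $u\ge1/2$ on $I$ or $u\le1/2$ on $I+1$. The integrand of (4) is then at least $\epsilon/2$ on one of these two intervals, which we call $A$.

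It suffices to consider feedbacks with $J(u)\le g+1$. Since $\int_0^TZ_t\,dt\le N_T$, the expected fraction of time with $Z_t\le L:=2(g+1)$ has lower limit at least $1/2$.

Choose an integer $j$ and $\sigma>0$ with $je^{-\sigma}$ in the interior of $A$. Take $T_1$ large and a window of small length $w$ around $T_1-\sigma$. From any initial state in $[0,L]$, we have $Z_{T_1}\in A$ if exactly $j$ incidents occur in $[0,T_1]$ and all lie in this window.

Along such paths the intensity lies between $\mu$ and $\mu+n(L+j)$. Under any feedback, this event has probability at least

$$
\epsilon_A=e^{-(\mu+n(L+j))T_1}\frac{(\mu w)^j}{j!}>0 .
$$

By the Markov property, the expected fraction of time in $A$ has lower limit at least $\epsilon_A/2$. Equation (4) gives $J(u)\ge g+\frac\epsilon4\min\{\epsilon_I,\epsilon_{I+1}\}$. ∎

### A.5 Proof of Theorem 4.3

**Part 1.** Let $\tilde y=y+\epsilon<c$ with $\epsilon>0$, and mark the objects of the second model with a tilde. Both models have the threshold property. Suppose $\tilde b>b$, and put

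$$
\theta=h(\tilde b),\qquad \kappa=\frac c{\theta(c-\epsilon-\theta)} .
$$

Here $\theta+\epsilon=\tilde h(\tilde b)<c$. Since $n\le1/2$, Lemma A.3 gives $p\le2$, so $\theta>h(b)\ge c/2$.

For $z\le b$, let $x=\max\{h(z),c/2\}\in[c/2,\theta]$. The bounds $p\le2$ and $P(z)\le c$ give $p(z)\le c/x$. The function $x(c-\epsilon-x)$ decreases for $x\ge c/2$. Hence

$$
\frac{p(z)}{c-\epsilon-h(z)}\le\frac c{x(c-\epsilon-x)}\le\kappa . \tag{13}
$$

Run the feedback $u_t=\mathbf 1\{Z_{t-}<b\}$ in the second model. Its cost is $\tilde J_T=T(\mu+c-S_T)$, where

$$
S_T=\frac1T\,\tilde{\mathbb E}\int_0^Tu_t\big(c-\epsilon-h(Z_t)\big)dt .
$$

Apply Dynkin's formula to the function $V\ge0$ of the first model. The intensity now has the extra term $\epsilon u_t$, so (3) and (13) give

$$
\tilde J_T\le gT+\epsilon\,\tilde{\mathbb E}\int_0^Tu_tp(Z_t)\,dt\le T(g+\epsilon\kappa S_T).
$$

Thus $S_T\ge K/(1+\epsilon\kappa)$ for all $T$. Since $\tilde g$ is the optimal cost in the second model, $\tilde K\ge K/(1+\epsilon\kappa)$.

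On the other hand, $\tilde P(\tilde b)=c<P(\tilde b)$. By (9),

$$
\tilde KW(\tilde b)=\frac c{\theta+\epsilon}-1,\qquad KW(\tilde b)>\frac c\theta-1 .
$$

Dividing gives

$$
\frac K{\tilde K}>\frac{(c-\theta)(\theta+\epsilon)}{\theta(c-\epsilon-\theta)}=1+\epsilon\kappa,
$$

a contradiction.

**Part 2.** For large $c$ we have $y/n\ge1$, so Theorem 4.1 gives the threshold property. The constant $u=(1-\sqrt s)/n$ lies in $(0,1)$, and (8) yields

$$
K\ge\gamma(1-\sqrt s)^2-O(1).
$$

By (9), $c=P(b)\ge(sc+nb)\big(1+K/(b+1)\big)$. The ratio $nb/c$ lies in $(0,1)$. Each of its limit points $\xi$ must therefore be positive and satisfy

$$
0\ge(s+\xi)\Big(1+\frac{(1-\sqrt s)^2}\xi\Big)-1=\frac{\big(\xi-(\sqrt s-s)\big)^2}\xi .
$$

This proves (5). ∎

## B Completely monotone kernels

Section B.1 reduces Theorem 4.4 to a deterministic control problem. Sections B.2 and B.3 determine the initial decision of that problem on long horizons. Section B.4 constructs the nested records. We write $\phi_0=\phi(0)$.

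### B.1 The deterministic limit

For measurable $u:[0,T]\to[0,1]$, extended by zero after $T$, define $x$ and $\pi$ on $[0,\infty)$ by

$$
\begin{aligned}
x_t&=s+\frac\xi n\int_t^\infty\phi+\int_0^t\phi(t-\sigma)u_\sigma x_\sigma\,d\sigma,\\
\pi_t&=1+\int_t^\infty\phi(\sigma-t)u_\sigma\pi_\sigma\,d\sigma .
\end{aligned} \tag{14}
$$

Since $n<1$, these equations have unique bounded solutions, with

$$
s\le x\le\frac{s+\xi}{1-n},\qquad 1\le\pi\le\frac1{1-n}.
$$

As $\int|\phi'|=\phi_0$, both functions are Lipschitz uniformly in $u$ and $T$. Put

$$
I_T(u)=\int_0^T(u_tx_t+1-u_t)\,dt .
$$

The controls form a weak\* compact metrizable set. By Arzelà–Ascoli and uniqueness in (14), weak\* convergence of $u$ implies uniform convergence of $x$ on $[0,T]$. Hence $I_T$ is continuous and attains its minimum.

**Lemma B.1 (Fluid limit).** *For fixed $T$, $J_T(u)/c-\mathbb EI_T(u)\to0$ as $c\to\infty$, uniformly over predictable controls.*

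*Proof.* Let $\mathcal M_t=N_t-\int_0^t\lambda$. By (1),

$$
\frac{H_t}c=\frac{h_c^0(t)}c+\int_0^t\phi(t-\sigma)\Big(\frac\mu c+u_\sigma\frac{H_\sigma}c\Big)d\sigma+\frac1c\int_{(0,t)}\phi(t-\sigma)\,d\mathcal M_\sigma .
$$

Taking expectations gives $\mathbb EN_T=O(c)$, uniformly in $u$. The last term has second moment at most $\phi_0^2\,\mathbb EN_T/c^2=O(1/c)$.

Subtract the pathwise equation (14), and use (6) and Gronwall's inequality. This gives $\sup_u\sup_{t\le T}\mathbb E|H_t/c-x_t|\to0$. The claim follows from $\mathbb EN_T=\mathbb E\int_0^T(\mu+u_tH_t)\,dt$. ∎

**Lemma B.2 (First-order condition).** *Every minimizer of $I_T$ satisfies, almost everywhere on $[0,T]$,*

$$
u=0\ \text{ on }\{x\pi>1\},\qquad u=1\ \text{ on }\{x\pi<1\}. \tag{15}
$$

*Proof.* Let $\dot w$ be the derivative of $w=ux$ in an admissible direction $\dot u$. It solves

$$
\dot w_t=\dot u_tx_t+u_t\int_0^t\phi(t-\sigma)\dot w_\sigma\,d\sigma .
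$$

Multiply by $\pi_t$ and integrate. Fubini's theorem and (14) give $\int\dot w=\int\dot u\,x\pi$. The derivative of $I_T$ is therefore $\int\dot u\,(x\pi-1)$. It must be nonnegative in every admissible direction, which gives (15). ∎

### B.2 Inverting the kernel

The Laplace transform $\hat\phi$ of a completely monotone kernel is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). In particular, there are constants $\alpha_0,\alpha_1\ge0$ and a nonnegative measure $\nu$ on $(0,\infty)$ such that

$$
1/\hat\phi(\theta)=\alpha_0+\alpha_1\theta+\int(1-e^{-\theta\sigma})\,\nu(d\sigma).
$$

Letting $\theta\to0$ gives $\alpha_0=1/n$. As $\theta\to\infty$, we have $1/\hat\phi(\theta)=\theta/\phi_0-\phi'(0)/\phi_0^2+o(1)$. So $\alpha_1=1/\phi_0$, and $\nu$ has finite mass $|\nu|$. Uniqueness of Laplace transforms now gives

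$$
\phi'/\phi_0+\phi/n+|\nu|\phi-\nu*\phi=0 .
$$

Let $w$ be bounded and measurable on $\mathbb R$, and put $X=\phi*w$. Since $X'=\phi_0w+\phi'*w$, we obtain, for almost every $t$,

$$
w_t=\frac{X_t'}{\phi_0}+\frac{X_t}n+\int(X_t-X_{t-\sigma})\,\nu(d\sigma). \tag{16}
$$

### B.3 The initial decision

**Lemma B.3.** *Let $(u,x,\pi)$ be a bounded solution of (14)–(15) on $[0,\infty)$, with $u$ valued in $[0,1]$. If $s+\xi>\sqrt s$, then $x_0\pi_0>1$. If $s+\xi<\sqrt s$, then $x_0\pi_0<1$.*

*Proof.* Set $\ell=1/\pi$, so that $u=0$ where $x>\ell$ and $u=1$ where $x<\ell$. Extend $x$ to negative times by its value $x_0=s+\xi$. Then $x-s=\phi*w$, where $w=\xi/n$ before time zero and $w=ux$ afterwards.

Apply (16) to $x-s$, and in reversed time to $\pi-1$. For almost every $t>0$,

$$
(\log x)'=\phi_0(u-A),\qquad(\log\ell)'=\phi_0(u-A^*), \tag{17}
$$

where the continuous functions $A$ and $A^*$ are

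$$
\begin{aligned}
A_t&=\frac1n\Big(1-\frac s{x_t}\Big)+\int\Big(1-\frac{x_{t-\sigma}}{x_t}\Big)\nu(d\sigma),\\
A_t^*&=\frac{1-\ell_t}n+\int\Big(1-\frac{\ell_t}{\ell_{t+\sigma}}\Big)\nu(d\sigma).
\end{aligned}
$$

Put $\bar u=(1-\sqrt s)/n\in(0,1)$.

*First case: $s+\xi>\sqrt s$.* Suppose $\ell_0\ge x_0$, and let

$$
M=\sup_{t\ge0}\max\{x_t,\ell_t\}>\sqrt s .
$$

We may assume that the supremum is attained at some time $t$. Otherwise, translate time along a maximizing sequence tending to infinity. A subsequence converges, weak\* for $u$ and locally uniformly for $x$ and $\pi$. The limit satisfies the convolution equations on all of $\mathbb R$, as well as (15), and hence (17). It has $x,\ell\le M$ everywhere, and one of them equals $M$ at time zero.

The formulas for $A$ and $A^*$ give

$$
x_t=M\ \Rightarrow\ A_t\ge\frac{1-s/M}n>\bar u,\qquad
\ell_t=M\ \Rightarrow\ A_t^*\le\frac{1-M}n<\bar u .
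$$

Suppose $\ell_t=M$. Then $\ell>x$ just after $t$. This follows from continuity if $x_t<M$, and from $(\log(\ell/x))'=\phi_0(A-A^*)>0$ if $x_t=M$. So $u=1$ just after $t$, and by (17) $\ell$ increases beyond $M$. This is a contradiction.

The remaining possibility is $x_t=M>\ell_t$. Then $t$ is interior to the time domain, either because $\ell_0\ge x_0$ or because the domain is $\mathbb R$. Near $t$ we have $u=0$, so $x$ is strictly decreasing. Hence $x>M$ just before $t$, again a contradiction.

*Second case: $s+\xi<\sqrt s$.* Suppose $\ell_0\le x_0$, and let $m=\inf_{t\ge0}\min\{x_t,\ell_t\}\in(0,\sqrt s)$. As before, we may assume it is attained at some $t$. Now $x_t=m$ implies $A_t<\bar u$, and $\ell_t=m$ implies $A_t^*>\bar u$.

If $\ell_t=m$, then $x>\ell$ just after $t$. There $u=0$, and $\ell$ decreases below $m$. If $x_t=m<\ell_t$, then $t$ is interior and $u=1$ near $t$. So $x$ is strictly increasing, and $x<m$ just before $t$. Both alternatives are impossible. ∎

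*Proof of Theorem 4.4.* Suppose $\xi>\sqrt s-s$. Take any sequence of minimizers of $I_T$ with $T\to\infty$. By the uniform bounds of Section B.1, a subsequence converges, weak\* for $u$ and locally uniformly for $x$ and $\pi$. Since $\phi$ is integrable, the limit solves (14)–(15) on $[0,\infty)$. By Lemma B.3 it has $x_0\pi_0>1$.

It follows that there are $\epsilon>0$ and $T_0$ such that $x_0\pi_0\ge1+\epsilon$ for every minimizer with $T\ge T_0$. By the uniform Lipschitz bound and (15), all these minimizers vanish on a common interval $[0,\tau]$, with $0<\tau<T_0$.

Fix $T\ge T_0$ and a near-optimal family $u^c$. Deterministic controls are admissible, so Lemma B.1 gives

$$
\mathbb E\big[I_T(u^c)-\min I_T\big]\to0 .
$$

For each $\delta>0$, the compact set $\{u:\int_0^\tau u\ge\delta\}$ contains no minimizer. Thus $I_T-\min I_T$ is bounded away from zero on it. Hence $\int_0^\tau u^c\to0$ in probability, and the human share tends to $1$.

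If $\xi<\sqrt s-s$, the same argument applies with $x_0\pi_0\le1-\epsilon$ and with $1-u$ in place of $u$. ∎

### B.4 Proof of Corollary 4.5

Since $n>1/2$, we can choose

$$
(1-n)^2<s<\tilde s<\tfrac14,\qquad \sqrt s-s<\xi<\sqrt{\tilde s}-\tilde s .
$$

Put in both records the recent incidents at times $-jn/(\xi c)$, for integers $1\le j\le c^2$. Since $\phi$ is decreasing and integrable, their excitation divided by $c$ is a Riemann sum converging uniformly to $\frac\xi n\int_t^\infty\phi$.

Complete $\mathcal H_c$ with $\lfloor sc/\phi(c^2)\rfloor$ incidents at distinct times in $[-c^2-1,-c^2]$. Obtain $\widetilde{\mathcal H}_c$ by adding incidents in the same interval until it contains $\lfloor\tilde sc/\phi(c^2)\rfloor$ of them.

The long-tail assumption and monotonicity give $\phi(c^2+t)/\phi(c^2)\to1$, locally uniformly in $t\ge0$. The two records therefore satisfy (6) with parameters $(s,\xi)$ and $(\tilde s,\xi)$, respectively. Apply Theorem 4.4 to each, and take the smaller $\tau$ and the larger $T_0$. ∎
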